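# Recognizing the integer decomposition property is $\Pi_2^p$-complete, even for simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that it is $\Pi_2^p$-complete to decide whether the lattice points of a lattice polytope, placed at height one, form a Hilbert basis. This holds even for simplices whose vertices are given in unary. The same reduction shows that having a unimodular cover and being very ample are $\Pi_2^p$-complete, and that the integer Carathéodory property is $\Pi_2^p$-hard. For general lattice polytopes of dimension $n$ and any fixed $\varepsilon>0$, it is $\Pi_2^p$-hard to distinguish those with a unimodular cover from those with no very ample dilation of factor at most $n^{1-\varepsilon}$. We deduce that it is $\Pi_2^p$-complete to decide whether a full-dimensional cone has an integral TDI description whose coefficients are no larger than those of a given integral description.

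## 1 Introduction

Hilbert bases are the local form of total dual integrality. A finite set of integer vectors is a *Hilbert basis* if its nonnegative integer combinations give all the integer vectors of its cone. By the work of Giles and Pulleyblank [11], a system $Ax\ge 0$ with an integer matrix $A$ is *totally dual integral* (*TDI*) exactly when the rows of $A$ form a Hilbert basis.

In many applications the vectors are too numerous to list, and they are given as the integer points of a polytope. Let $P\subseteq\mathbb R^d$ be a full-dimensional *lattice polytope*, that is, a polytope with integer vertices. A lattice simplex is *unimodular* if its edge vectors at a vertex form a basis of the lattice. Each of the following properties implies the next one.

- $P$ has a *unimodular cover*: it is a union of unimodular simplices.
- $P$ has the *integer Carathéodory property* (*ICP*): for every integer $k\ge1$, each lattice point of $kP$ is a sum of $k$ lattice points of $P$, at most $d+1$ of which are distinct.
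- $P$ has the *integer decomposition property* (*IDP*): the same holds without the bound $d+1$. In other words, the vectors $(p,1)$ with $p\in P\cap\mathbb Z^d$ form a Hilbert basis.
- $P$ is *very ample*: for every vertex $v$, the vectors $p-v$ with $p\in P\cap\mathbb Z^d$ form a Hilbert basis.

The IDP underlies the integer rounding theorems of Baum and Trotter [2], and in toric geometry it expresses projective normality. Sebő [17] conjectured that Hilbert bases of pointed cones always have the first two properties. This was disproved in [3] and [5].

Cook, Lovász and Schrijver [7] gave a polynomial test for total dual integrality in fixed dimension. In variable dimension Ding, Feng and Zang [9] showed that the problem is co-NP-complete, and Pap [14] showed the same for recognizing an explicitly listed Hilbert basis. Qu and Lee [15] show that the IDP is co-NP-complete for $0$–$1$ polytopes given by their vertices. In these problems membership in co-NP relies on having the list of all the vectors. For general lattice polytopes, co-NP-hardness is the strongest lower bound for the IDP that we know of.

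We determine the complexity of the general problem, and show that it is already attained by simplices.

**Theorem 1.1.** *For lattice polytopes given by their vertices, having a unimodular cover, having the IDP and being very ample are $\Pi_2^p$-complete, and having the ICP is $\Pi_2^p$-hard. In fact, it is $\Pi_2^p$-hard to distinguish lattice simplices that have a unimodular cover from lattice simplices that are not very ample, even if the coordinates are written in unary.*

Thus, unless the polynomial hierarchy collapses, neither the IDP of a simplex nor its failure has short certificates in general. For a simplex the vertices and the facets can be computed from each other in polynomial time, so the hardness also applies to polytopes given by inequalities.

For a lattice polytope $Q$ of dimension $n$, the dilation $kQ$ has the IDP whenever $k\ge n-1$, see [6]. This trivial estimate of the first good dilation factor is essentially the best one that can be computed efficiently.

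**Theorem 1.2.** *Fix $0<\varepsilon<1$. For an $n$-dimensional lattice polytope $Q$, given both by its vertices and by inequalities, it is $\Pi_2^p$-hard to distinguish the following cases:*

*(i) $Q$ has a unimodular cover;*

*(ii) $kQ$ is not very ample for any positive integer $k\le n^{1-\varepsilon}$.*

Let $\|A\|$ be the largest absolute value of an entry of $A$. If $A$ is an integer matrix with $n$ columns, then the cone $\{x:Ax\ge0\}$ has a TDI description $A'x\ge0$ with $A'$ integer and $\|A'\|\le n\|A\|$, see [16]. We denote the least possible value of $\|A'\|$ by $\beta(A)$.

**Theorem 1.3.** *For integer matrices $A$ such that $\{x:Ax\ge0\}$ is full-dimensional, deciding whether $\beta(A)\le\|A\|$ is $\Pi_2^p$-complete. For any fixed $0<\varepsilon<1$, it is $\Pi_2^p$-hard to distinguish this case from the case $\beta(A)>n^{1-\varepsilon}\|A\|$.*

The proof of Theorem 1.1 has three steps. We first encode a quantified formula by the reducibility of exponentially many vectors of a lattice. We then repeat coordinates to obtain a simplex that excludes these vectors, but has room for every residue class with a different parity pattern. Finally, when the formula is true, we use the satisfying assignments as apexes of pyramids to build a unimodular cover.

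The first step adapts the idea behind the co-NP-completeness of the irreducibility of a single vector [17, 13, 10]. The description of lattice simplices by linear codes is taken from [1]. Pulling, chimneys and semidirect products, which appear in Claim 2.4, Lemma 2.2 and Section 3, are standard constructions surveyed in [12].

We write $|x|$ for the sum of the coordinates of $x$, and $\chi_j$ for the $j$th unit vector. The definitions above apply to any lattice in place of $\mathbb Z^d$.

## 2 Proof of Theorem 1.1

We begin with membership in $\Pi_2^p$. Let $C\subseteq\mathbb R^n$ be a pointed cone generated by given integer vectors whose entries have absolute value at most $\alpha$. A nonzero integer vector of $C$ is *irreducible* if it is not a sum of two such vectors. By Carathéodory's theorem, an irreducible vector is a combination of at most $n$ generators with coefficients in $[0,1]$. A set $S$ of nonzero integer vectors of $C$ generates $C\cap\mathbb Z^n$ exactly when it contains all irreducible vectors, that is, when
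$$\text{for every nonzero } z\in C\cap\mathbb Z^n \text{ with }\|z\|_\infty\le n\alpha\text{ there is }y\in S\text{ with }z-y\in C. \tag{$*$}$$
This is a $\Pi_2^p$ condition if the members of $S$ have polynomial size and can be recognized in polynomial time. Applying it to the cone over $P$ and to the vertex cones of $P$ settles the IDP and very ampleness.

If the unimodular simplices in $P$ do not cover $P$, they miss an open cell, contained in $P$, of the arrangement of hyperplanes spanned by lattice points of $P$. The barycenter of $d+1$ affinely independent vertices of this cell is an uncovered point of polynomial size. So having a unimodular cover is also in $\Pi_2^p$.

For the hardness proof we need two facts about covers.

**Theorem 2.1** ([4, Theorem 3.23])**.** *There is a polynomial $\kappa$ such that $kP$ has a unimodular cover for every lattice polytope $P$ of dimension at most $m$ and every integer $k\ge\kappa(m)$.*

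We fix such a polynomial with nonnegative integer coefficients. The preprint [19] gives $\kappa(m)=2m$, but any polynomial will do.

**Lemma 2.2.** *Let $T$ be a full-dimensional lattice polytope with a unimodular cover. Let $\ell$ be an affine function that is integer on the lattice, nonnegative on $T$ and not identically zero. Then*
$$\{(v,\zeta)\in T\times\mathbb R_+^k:\ |\zeta|\le\ell(v)\}$$
*is a lattice polytope with a unimodular cover.*

*Proof.* It is enough to treat $k=1$, since we can then continue with the function $\ell-\zeta_1$. Take a simplex of the cover of $T$, with vertices $v_0,\dots,v_m$. Give each $v_i$ height $0$, and raise the heights one unit at a time until they equal $\ell(v_i)$. In each step, the region between the affine interpolations of the old and the new heights is a unimodular simplex. These regions fill the part of the polytope above the chosen simplex. □

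### 2.1 The lattice

We reduce from deciding the truth of a sentence $\Phi=\forall U\,\exists E\ \varphi$, where $U$ and $E$ are sets of Boolean variables and $\varphi$ is a nonempty conjunction of clauses $c=c^1\vee c^2\vee c^3$. This problem is $\Pi_2^p$-complete [18]. Introduce two new variables $e_c,f_c$ for each clause $c$, and let $V$ be the set of all old and new variables.

Let $I$ consist of the following indices:

- the *main* indices $t_1,t_2$, and $v,\bar v$ for $v\in V$;
- the *selector* indices $v_1,\bar v_1,v_2,\bar v_2$ for $v\in U$;
- a *heavy* index $j^*$ for each main index $j$.

Main and selector indices are called *light*. Let $m=|I|$, and let $r$ be the number of heavy indices. Let $\Lambda$ be the lattice of vectors $a\in\mathbb Z^I$ satisfying the following congruences modulo $4$:
$$a(v)+a(\bar v)\equiv a(t_1)+a(t_2)\qquad(v\in V),\tag{1}$$
$$a(c^1)+a(c^2)+a(c^3)\equiv a(t_1)+a(e_c)+a(f_c)\qquad(c\text{ a clause}),\tag{2}$$
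$$a(v_k)+a(\bar v_k)\equiv a(t_k),\qquad a(v_1)+a(v_2)\equiv a(v)\qquad(v\in U,\ k=1,2),\tag{3}$$
$$a(j^*)\equiv2a(j)\qquad(j\text{ a main index}).\tag{4}$$

Note that $4\mathbb Z^I\subseteq\Lambda$ and that heavy coordinates are always even. We call $a\in\Lambda$ *odd* if all its main coordinates are odd. Equivalently, all its heavy coordinates are $2$ modulo $4$.

For $s\in\{0,1\}^U$, let $z_s$ be $1$ on the main indices and $2$ on the heavy indices, and put
$$z_s(v_1)=z_s(\bar v_2)=s(v),\qquad z_s(\bar v_1)=z_s(v_2)=1-s(v)\qquad(v\in U).$$
Then $z_s$ is an odd vector of $\Lambda$.

**Claim 2.3.** *(a) The support of every odd vector contains the support of some $z_s$.*

*(b) The vector $z_s$ is a sum of two nonzero nonnegative vectors of $\Lambda$ if and only if $s$ extends to a satisfying assignment of $\varphi$. In such a sum neither term is odd.*

*Proof.* (a) Let $a$ be odd, and let $s(v)$ be the parity of $a(v_1)$. By (3), $a$ and $z_s$ agree modulo $2$ on all light indices. The heavy coordinates of $a$ are nonzero by (4).

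(b) Let $y\in\Lambda$ satisfy $0\le y\le z_s$. Both sides of each of (1)–(4) then lie between $0$ and $3$, so all the congruences hold as equations. In particular, $y(t_1)=y(t_2)=0$ implies $y=0$. Hence, if $z_s=y+y'$ with both terms nonzero and nonnegative, we may assume that
$$y(t_1)=y'(t_2)=1,\qquad y(t_2)=y'(t_1)=0.$$
Neither term is odd. By (1), $y$ defines a truth assignment, and by (2) this assignment satisfies every clause. For $v\in U$, the equations (3) and $y\le z_s$ give $y(v_2)=0$ and $y(v_1)=s(v)$, so $y(v)=s(v)$.

Conversely, take a satisfying assignment extending $s$. Choose the values of $e_c$ and $f_c$ so that $c$ has exactly $1+e_c+f_c$ true literals. Define $y$ on the literals by their truth values, and put $y(t_1)=1$, $y(t_2)=0$. For $v\in U$, let $y$ agree with $z_s$ on $v_1,\bar v_1$ and vanish on $v_2,\bar v_2$. Finally put $y(j^*)=2y(j)$. Then $y$ and $z_s-y$ are as required. □

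### 2.2 The simplex

Put
$$B=8r^2,\qquad W=8\,(mB+\kappa(m)),\qquad D=(2r-1)W.$$
Let $\mu_j=B$ for light indices and $\mu_j=W$ for heavy indices. All these numbers are multiples of $4$.

We repeat coordinate $j$ exactly $\mu_j$ times. That is, we work in $\mathbb R^d$ with $d=\sum_j\mu_j$ and with coordinates $(j,k)$, where $j\in I$ and $1\le k\le\mu_j$. For $a\in\Lambda$, let $\hat a(j,k)\in\{0,1,2,3\}$ be the residue of $a(j)$ modulo $4$. Define
$$\hat\Lambda=\{\hat a:a\in\Lambda\}+4\mathbb Z^d,\qquad P=\{x\in\mathbb R^d_+:\ |x|\le D\}.$$
Then $P$ is a lattice simplex with respect to the lattice $\hat\Lambda$. The light coordinates contribute at most $3mB<W/2$ to $|\hat a|$, so
$$D<|\hat a|\le2D\quad\text{if }a\text{ is odd},\qquad |\hat a|<D-W/2\quad\text{otherwise}.\tag{5}$$

We first construct unimodular simplices in $\mathbb R^I$, and then lift them to $P$.

**Claim 2.4.** *Suppose that $\Phi$ is true. Let $u\in\mathbb R_+^I$ satisfy $\sum_j\mu_ju(j)\le D$. Then $u$ lies in a unimodular simplex of $\Lambda$ whose vertices are nonnegative, are not odd, and have coordinate sum at most $W/2$.*

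*Proof.* The hypothesis gives $|u|\le D/B\le W/(4r)$. It also gives a heavy index $i$ with
$$u(i)\le\frac{D}{rW}=2-\frac1r.$$
For $J\subseteq I$, let $\Lambda_J$ be the lattice of vectors of $\Lambda$ supported in $J$. Start with $J=I$ and $g=u$, and repeat the following step as long as $\Lambda_J$ contains an odd vector.

By Claim 2.3(a), some $z_s$ is supported in $J$. Since $\Phi$ is true, $z_s$ splits into two terms as in Claim 2.3(b). One of them, say $y$, has $y(i)=2$. Subtract from $g$ the largest real multiple of $y$ that keeps $g$ nonnegative. Now $g(j)=0$ for some $j$ in the support of $y$. If $j$ is light then $y(j)=1$, and if $j$ is heavy then $y(j)=2$. In both cases $y(j)$ divides the $j$th coordinate of every vector of $\Lambda$, so
$$\Lambda_J=\mathbb Zy\oplus\Lambda_{J\setminus\{j\}}.\tag{6}$$
Delete $j$ from $J$. This ends the step.

When the process stops, $\Lambda_J$ contains no odd vector, and
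$$u=\lambda_1y_1+\dots+\lambda_hy_h+g,$$
where $\lambda_1,\dots,\lambda_h\ge0$ and $g\ge0$ is supported in $J$. Let $\lambda=\lambda_1+\dots+\lambda_h$. Looking at coordinate $i$, we get $2\lambda\le u(i)$, so $1-\lambda\ge1/(2r)$. Hence $g'=g/(1-\lambda)$ satisfies $|g'|\le2r|u|\le W/2$. In other words,
$$g'\in\frac W8\cdot\operatorname{conv}\bigl(\{0\}\cup\{4\chi_j:j\in J\}\bigr).$$

The number $W/8$ is an integer and is at least $\kappa(m)$. By Theorem 2.1, $g'$ lies in a unimodular simplex $\tau$ of $\Lambda_J$ contained in this dilated simplex. No vertex of $\tau$ is odd.

Add the vertices $y_h,\dots,y_1$ to $\tau$ one after the other. By (6), the result is a unimodular simplex of $\Lambda$. It contains $u=\sum_k\lambda_ky_k+(1-\lambda)g'$. The added vertices are nonnegative, are not odd, and have coordinate sum at most $2m\le W/2$. □

**Claim 2.5.** *If $\Phi$ is true, then $P$ has a unimodular cover.*

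*Proof.* Let $w\in P$, and put $u(j)=\min_kw(j,k)$. Permuting the copies of a coordinate preserves $P$ and $\hat\Lambda$, so we may assume that $u(j)=w(j,1)$ for all $j$. We have $\sum_j\mu_ju(j)\le|w|\le D$. Let $\sigma$ be the simplex containing $u$ given by Claim 2.4.

For $j\in I$, let $\rho_j$ be the affine function on $\mathbb R^I$ whose value at each vertex $a$ of $\sigma$ is the residue of $a(j)$ modulo $4$. The vertices are nonnegative, so
$$0\le\rho_j(p)\le p(j)\qquad\text{for all }p\in\sigma.\tag{7}$$
Every $a\in\Lambda$ is an integer affine combination of the vertices of $\sigma$, so
$$\rho_j(a)\in a(j)+4\mathbb Z\qquad\text{for all }a\in\Lambda.\tag{8}$$

We introduce new affine coordinates $(p,\zeta)$ on $\mathbb R^d$ by
$$p(j)=x(j,1),\qquad\zeta(j,k)=\frac{x(j,k)-\rho_j(p)}4\quad(k\ge2).$$
By (8), they identify $\hat\Lambda$ with $\Lambda\times\mathbb Z^{d-m}$. The inequality $|x|\le D$ becomes $|\zeta|\le\ell(p)$, where
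$$\ell(p)=\frac14\Bigl(D-|p|-\sum_{j\in I}(\mu_j-1)\rho_j(p)\Bigr).$$
This function is integer on $\Lambda$, by (8) and because $4$ divides $D$ and every $\mu_j$. At a vertex $a$ of $\sigma$ we have $4\ell(a)\ge D-W/2-|\hat a|$, which is positive by (5).

By Lemma 2.2, the polytope
$$\{(p,\zeta):\ p\in\sigma,\ \zeta\ge0,\ |\zeta|\le\ell(p)\}$$
has a unimodular cover. It is contained in $P$ by the first inequality in (7). It contains $w$, because $\rho_j(u)\le u(j)\le w(j,k)$ by the second inequality in (7) and the choice of $u$. So $w$ lies in a unimodular simplex contained in $P$. □

**Claim 2.6.** *If $\Phi$ is false, then $2P$ contains a lattice point $z$ that is not a sum of any number of lattice points of $P$. In particular, $P$ is not very ample.*

*Proof.* Choose $s$ with no satisfying extension, and put $z=\hat z_s$. By (5), $z\in2P\setminus P$. A vector $x\in\hat\Lambda$ with $0\le x\le z$ has all coordinates below $4$, so $x=\hat y$ for some $y\in\Lambda$ with $0\le y\le z_s$. By Claim 2.3(b), $x=0$ or $x=z$. This proves the first assertion. Since $z$ lies in the cone of $P$ at the vertex $0$, the second follows. □

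It remains to pass to the standard lattice. The dual lattice of $\hat\Lambda$ lies between $\mathbb Z^d$ and $\frac14\mathbb Z^d$. Its Hermite normal form basis is computable in polynomial time [16] and has entries in $[0,1]$. Taking inner products with this basis maps $\hat\Lambda$ onto $\mathbb Z^d$, and maps $P$ onto a simplex with vertices in $\{0,\dots,D\}^d$. Both $d$ and $D$ are polynomial in the size of $\Phi$. Together with Claims 2.5 and 2.6, this proves Theorem 1.1. □

### 2.3 Remarks

**The choice of lattice.** Normality of a polytope is sometimes defined with respect to the lattice generated by its lattice points. This makes no difference for our simplices, because their lattice points generate $\hat\Lambda$.

Indeed, $P$ contains $0$, the vectors $4\chi_{(j,k)}$, and $\hat a$ for every $a\in\Lambda$ that is not odd. Fix a clause $c$. Let $q$ be $1$ on $e_c,\bar f_c$, be $-1$ on $\bar e_c,f_c$, be $2$ on the four corresponding heavy indices, and vanish elsewhere. Then $q\in\Lambda$, and every odd vector $a$ is the sum of $q$ and $a-q$, neither of which is odd.

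**Very ample simplices.** The IDP remains $\Pi_2^p$-hard for simplices known to be very ample. This follows from a packing obstruction similar to those in [8].

Let $C$ be the cone over $P\times\{1\}$. A lattice point of $hP$ is the sum of some $\hat a$ and of vectors $4\chi_{(j,k)}$. Here $|\hat a|$ is a multiple of $4$ and is at most $2D$. So the lattice points of $C$ are generated by those of height at most $2$.

Let $T$ be the lattice simplex obtained by slicing $C\times C\times C$ at total height $3$. A vertex of $T$ has the form $3g$, where $g$ is a lattice vector of height $1$. The lattice points of its vertex cone are generated by the vectors $y-hg$, where $y$ is a lattice point of $C\times C\times C$ of height $h\le2$. Since $y+(3-h)g\in T$, the simplex $T$ is very ample.

If $\Phi$ is true, $T$ inherits the IDP from $P$. If $\Phi$ is false, $(z,2)$ is irreducible in $C$ by Claim 2.6. Then the lattice point $((z,2),(z,2),(z,2))$ of $2T$ has no summand of height $3$, so $T$ does not have the IDP.

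**What is left open.** Our negative instances fail the IDP. The proof therefore does not determine the complexity of the ICP or of unimodular covers for polytopes already known to have the IDP.

## 3 Proofs of Theorems 1.2 and 1.3

Let $P\subseteq[0,D]^d$ be the simplex of Section 2, written in the lattice $\mathbb Z^d$. Put $R=(D(d+3))^{\lceil1/\varepsilon\rceil}$, which is polynomial in the size of $\Phi$. We link $R$ copies of $P$ along a path:
$$Q=\bigl\{(b,x_1,\dots,x_R):\ b=(b_0,\dots,b_R)\ge0,\ \ |b|\le1,\ \ x_j\in(b_{j-1}+b_j)P\ \ (1\le j\le R)\bigr\}.$$

Homogenizing the inequalities of $P$ gives a linear description of $Q$. Every point of $Q$ is a convex combination of $0$ and of points of $Q$ in which $b$ is a unit vector. The points with a given unit vector $b$ form a copy of $P$ or of $P\times P$. So $Q$ is a lattice polytope whose vertices can be listed in polynomial time, and their coordinates lie in $[0,D]$.

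The dimension of $Q$ is $N=R+1+Rd$. For $n\in\{N,N+1\}$ we have $R\le n\le R(d+3)$ and $D(d+3)\le R^\varepsilon\le n^\varepsilon$. Therefore
$$R\ge\frac n{d+3}\ge D\,n^{1-\varepsilon}.\tag{9}$$

**Claim 3.1.** *If $\Phi$ is true, then $Q$ has a unimodular cover.*

*Proof.* Given a point of $Q$, use Claim 2.5 to choose unimodular simplices $\sigma_j\subseteq P$ with $x_j\in(b_{j-1}+b_j)\sigma_j$. It suffices to cover the polytope obtained from $Q$ by replacing the $j$th copy of $P$ with $\sigma_j$ for every $j$.

Let $v_j$ be a vertex of $\sigma_j$, and let $M_j$ be the unimodular matrix of the edge vectors at $v_j$. The substitution $x_j=(b_{j-1}+b_j)v_j+M_j\zeta_j$ preserves the lattice. It turns the condition on $x_j$ into $\zeta_j\ge0$, $|\zeta_j|\le b_{j-1}+b_j$. Now apply Lemma 2.2 $R$ times, starting from the unimodular simplex $\{b\ge0:|b|\le1\}$. □

**Claim 3.2.** *Suppose that $\Phi$ is false, and let $z$ be as in Claim 2.6. Then $Z=(\mathbf 1,z,\dots,z)$ is an irreducible vector of the cone of $Q$ at the vertex $0$.*

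*Proof.* This cone is obtained by dropping the inequality $|b|\le1$. It contains $Z$ because $z\in2P$. Suppose that $Z=(b,x_1,\dots,x_R)+(b',x_1',\dots,x_R')$ with two integer vectors of the cone. Then $b$ is a $0$–$1$ vector.

If $b_{j-1}\ne b_j$ for some $j$, then $x_j$ and $x_j'$ are lattice points of $P$ with sum $z$, contradicting Claim 2.6. So $b=0$ or $b'=0$, and the corresponding summand is zero. □

*Proof of Theorem 1.2.* If $\Phi$ is true, (i) holds by Claim 3.1. Suppose that $\Phi$ is false, and let $k\le R$. The polytopes $kQ$ and $Q$ have the same cone at $0$. The irreducible vector $Z$ of this cone is not in $kQ$, since its $b$-part has sum $R+1$. Hence $kQ$ is not very ample, and (ii) follows from (9) with $n=N$. □

*Proof of Theorem 1.3.* The rows of $A$ generate a pointed cone $C$. An integral system $A'x\ge0$ is a TDI description of $\{x:Ax\ge0\}$ exactly when its rows form a Hilbert basis with cone $C$. So $\beta(A)$ is the largest absolute value of an entry of an irreducible vector of $C$. Membership in $\Pi_2^p$ follows from $(*)$, with $S$ the set of nonzero integer vectors $y\in C$ satisfying $\|y\|_\infty\le\|A\|$.

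For hardness, let the rows of $A$ be the vectors $(v,1)$, where $v$ runs over the vertices of $Q$. Then $n=N+1$, we have $\|A\|\le D$, and $\{x:Ax\ge0\}$ is full-dimensional.

If $\Phi$ is true, the vectors $(p,1)$ with $p\in Q\cap\mathbb Z^N$ form a Hilbert basis by Claim 3.1. Hence $\beta(A)\le\|A\|$.

If $\Phi$ is false, consider the vector $(Z,R+1)\in C$. By Claim 3.2, any decomposition of it into two integer vectors of $C$ has a term $(Z,h)$. This term lies in $C$ only if $h\ge R+1$, so the other term is zero. Thus $(Z,R+1)$ is irreducible, and (9) gives
$$\beta(A)\ge R+1>n^{1-\varepsilon}\|A\|.\qquad\square$$
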